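\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\HS}{\mathrm{HS}}

\title{Parameter Estimation for Discretely Observed Fractional Iterated Ornstein--Uhlenbeck Processes with Unknown Order and Multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We estimate all the parameters of a FOU$(p)$ process from $n$ equispaced observations of $[0,T]$, for every Hurst parameter in $(0,1)$, assuming only that $T\to\infty$ and $T/n\to0$. When the multiplicities of the $\lambda$ parameters are known, a tapered Whittle estimator of $\lambda$ is asymptotically normal and efficient. Our main result requires only an upper bound for $p$. The superfluous parameters tend to zero at an explicit optimal rate and do not affect the limit law of the others. A parameter of multiplicity $m\ge2$ is estimated at rate $T^{-1/4}$, with a non-Gaussian limit in which $m-1$ of its $m$ estimates coincide. Near such a parameter the minimax rate is $T^{-1/(2m)}$, and the same estimator attains it.
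\end{abstract}

AMS: 62M10, 62M15, 62F12

\section{Introduction}

A continuous time model is usually fitted to equispaced data without knowing its order. We study this problem for the fractional iterated Ornstein--Uhlenbeck processes FOU$(p)$, which Kalemkerian and Le\'on \cite{KL} obtained by applying the construction of \cite{Arratia} to a fractional Brownian motion. Such a process has a Hurst parameter $H$, a scale $\sigma$, and positive parameters $\lambda_1<\dots<\lambda_q$ with multiplicities $p_1,\dots,p_q$ adding up to $p$. We call the $\lambda_j$ the \emph{roots}.

In \cite{KL} the roots are estimated from a continuous record. Kalemkerian \cite{K20} treats $n$ equispaced observations of $[0,T]$, and his main theorem states that a discretized Whittle estimator is consistent. It assumes that the order and the multiplicities are known, that $H<5/6$ and $H\ne1/2$, and that $T=n^{1-\alpha}$ with $\alpha$ in a subinterval of $(3/4,1)$, so that $T^4/n\to0$. It gives no rate, and the limit law is left open. Later, \cite{K22} obtained asymptotic normality of a moment estimator for $q=1$ and $1/2<H<3/4$, under growth conditions on $T$.

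More is known for $p=1$, which is the fractional Ornstein--Uhlenbeck process of \cite{Cheridito}. Estimators of moment type are studied in \cite{BI,HNZ}, and maximum likelihood with a fixed sampling step in \cite{WXYZ,TYZ}. A mixed version of the process is studied at high frequency in \cite{CSZ}. Repeated and superfluous roots do not arise in these first order models.

We modify the contrast of \cite{K20} and prove the following for every $H\in(0,1)$, whenever $T\to\infty$ and $T/n\to0$. In the setting of \cite{K20}, consistency is strengthened to an efficient central limit theorem (Theorem \ref{known}). If only an upper bound for the order is given, we find the joint limit law of the estimates of the true roots and a rate for the superfluous ones (Theorem \ref{main}). In particular, simple roots are estimated as efficiently as if the order were known. Theorem \ref{lower} gives the matching lower bounds.

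Several ideas come from other problems. Slow rates and non-normal limits at multiple roots of an autoregression are described in \cite{NN}. The difference between a pointwise exponent $1/4$ and a smaller minimax exponent is known for finite mixtures \cite{Chen,HK}. For mixtures with equal weights, where power sums are the natural coordinates as they are here, see \cite{HMLM}. Projection on a tangent cone goes back to Chernoff \cite{Chernoff}. Our treatment of the scale follows the high frequency theory of \cite{BF,FT}. Differencing followed by tapering is used in \cite{HC}, and tapers acting on a vanishing part of the sample in \cite{Dahlhaus}. In our contrast the tapered part depends on the frequency, which lets us keep the lowest frequencies without losing efficiency.

Section 2 describes the model and the assumptions. Section 3 defines the estimators and states the results. Sections 4 and 5 contain remarks and conclusions, and Section 6 the proofs.

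\section{Definitions and properties}

Let $B_H$ be a fractional Brownian motion on $\R$, and let $\mathcal T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)$.

\begin{definition}[\cite{KL}]
Let $0<\lambda_1<\dots<\lambda_q$, and let $p_1,\dots,p_q$ be positive integers with sum $p$. The process $X=\mathcal T_{\lambda_1}^{p_1}\circ\dots\circ\mathcal T_{\lambda_q}^{p_q}(\sigma B_H)$ is called FOU$(\lambda_1^{(p_1)},\dots,\lambda_q^{(p_q)},\sigma,H)$, or FOU$(p)$.
\end{definition}

The filter $\mathcal T_\lambda$ has transfer function $\ii x/(\lambda+\ii x)$. Hence, for every $H\in(0,1)$, $X$ is a centred stationary Gaussian process with spectral density (see \cite{KL,K20})
\begin{equation}\label{f}
f_\theta(x)=\sigma^2c_H|x|^{-1-2H}R_\lambda(x),\qquad R_\lambda(x)=\prod_i\frac{x^2}{x^2+\lambda_i^2},\qquad c_H=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}.
\end{equation}
Here $\theta=(\lambda,\sigma,H)$, and the vector $\lambda$ lists the roots with repetitions. A zero coordinate does not change $R_\lambda$, so the vectors $\lambda\in[0,L]^d$ describe all orders up to $d$ and all multiplicities.

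We observe $X_\Delta,X_{2\Delta},\dots,X_{n\Delta}$. The only condition on the sampling is
\begin{equation}\label{sampling}
\Delta=\Delta_n\to0,\qquad T=n\Delta\to\infty .
\end{equation}
The spectral density of the sample on $[-\pi/\Delta,\pi/\Delta]$ is
\[
F_\theta(x)=\sum_{r\in\mathbb Z}f_\theta(x+2\pi r/\Delta).
\]
The true process has roots $0<\lambda_1^0<\dots<\lambda_q^0<L$ with multiplicities $p_1,\dots,p_q$, and parameters $\sigma^0\in(\sigma_1,\sigma_2)$ and $H^0\in(h_1,h_2)$, where $\sigma_1>0$ and $0<h_1<h_2<1$.

Some statements allow \emph{moving roots}. This means that the $p$ true roots depend on $n$, and $p_j$ of them converge to $\lambda^0_j$ for each $j$. We then write $\lambda^{*[j]}\in\R^{p_j}$ for these $p_j$ roots in increasing order.

\section{Parameter estimation}

\subsection{The contrast}

Put $N=\lfloor(n-1)/2\rfloor$, $\omega_k=2\pi k/n$ and $x_k=2\pi k/T$ for $1\le k\le N$. Fix a smooth function $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/4,\infty)$. Define
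\[
Y_t=X_{(t+2)\Delta}-2X_{(t+1)\Delta}+X_{t\Delta},\qquad a_k(t)=\chi\Big(\frac{kt}n\Big)\chi\Big(\frac{k(n-1-t)}n\Big),
\]
\begin{equation}\label{U}
I_k=\frac{\Delta\big|\sum_{t=1}^{n-2}a_k(t)Y_te^{-\ii t\omega_k}\big|^2}{2\pi n\,(2\sin(\omega_k/2))^4},\qquad
U_n(\theta)=\sum_{k=1}^N\Big(\log F_\theta(x_k)+\frac{I_k}{F_\theta(x_k)}\Big).
\end{equation}
Each frequency is thus tapered over a quarter of its period at both ends of the sample. All the estimators below are measurable minimizers of $U_n$. Uniqueness of the minimizer is not assumed.

\subsection{Estimation with known order and multiplicities}

Let $\Lambda\subset\{0\le\lambda_1\le\dots\le\lambda_q\le L\}$ be compact, with $\lambda^0=(\lambda_1^0,\dots,\lambda_q^0)$ in its interior. Let $(\widetilde\lambda,\widetilde\sigma,\widetilde H)$ minimize $U_n$ over $\Lambda\times[\sigma_1,\sigma_2]\times[h_1,h_2]$, where $\lambda_j$ is repeated $p_j$ times in \eqref{f}. Define
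\[
\cI=\Big(\frac{p_ip_j}{\lambda_i^0+\lambda_j^0}\Big)_{i,j\le q},\qquad
\gamma_H(\omega)=\partial_H\log\sum_{r\in\mathbb Z}|\omega+2\pi r|^{-1-2H},
\]
\[
\mathcal H=\frac1{2\pi}\int_0^\pi\begin{pmatrix}1&\gamma_{H^0}(\omega)\\ \gamma_{H^0}(\omega)&\gamma_{H^0}(\omega)^2\end{pmatrix}d\omega .
\]

\begin{theorem}\label{known}
Under \eqref{sampling},
\[
\big(\sqrt T(\widetilde\lambda-\lambda^0),\ \sqrt n(\widetilde H-H^0)\big)\overset{w}{\to}N_q(0,\cI^{-1})\otimes N\big(0,(\mathcal H^{-1})_{22}\big),
\]
\[
\frac{\sqrt n}{\log(1/\Delta)}(\widetilde\sigma-\sigma^0)=\sigma^0\sqrt n(\widetilde H-H^0)+o_P(1).
\]
The same holds, after centring at the true roots, if these form a sequence in $\Lambda$ converging to $\lambda^0$.
\end{theorem}

\subsection{Estimation with unknown order and multiplicities}

Now suppose that we only know an integer $d\ge p$. Let $\widehat\theta=(\widehat\lambda,\widehat\sigma,\widehat H)$ minimize $U_n$ over
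\[
\Theta=[0,L]^d\times[\sigma_1,\sigma_2]\times[h_1,h_2].
\]
To state the result, sort $\widehat\lambda$ increasingly and cut it into blocks $\widehat\mu,\widehat\lambda^{[1]},\dots,\widehat\lambda^{[q]}$ of lengths $d-p,p_1,\dots,p_q$. The block $\widehat\mu$ contains the superfluous roots. The maximum of an empty block is $0$.

The density $f_\theta$ of the true process is of order $|x|^\beta$ at the origin, where $\beta=2p-1-2H^0>-1$. Put $z=1$ if $\beta\le0$, and $z=\max\{1,T\Delta^{(1+2H^0)/\beta}\}$ if $\beta>0$. Define
\begin{equation}\label{rho}
\rho_n=\frac1T\times\begin{cases}
1,&\beta\le0,\\
z^{2\beta/(2\beta+1)},&0<\beta<3/2,\\
z^{3/4}(1+\log z)^{-1/4},&\beta=3/2,\\
z^{3/4},&\beta>3/2.
\end{cases}
\end{equation}
Since $z=o(T)$, we always have $\rho_n=o(T^{-1/4})$.

Index the coordinates of $\R^p$ by the pairs $(j,l)$ with $1\le j\le q$ and $1\le l\le p_j$. Define
\[
\cJ_{jl,j'l'}=\binom{l+l'-2}{l-1}\frac{(-1)^{l+l'}}{(\lambda_j^0+\lambda_{j'}^0)^{l+l'-1}},\qquad
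\mathcal C=\{h\in\R^p:\ h_{j2}\ge0,\ h_{jl}=0\text{ for }l\ge3\},
\]
where each constraint applies whenever the coordinate exists. The matrix $\cJ$ is positive definite, by \eqref{gram} below. Let $Z\sim N_p(0,\cJ)$ and
\[
W=\arg\min_{h\in\mathcal C}\big(\tfrac12h^\top\cJ h-Z^\top h\big).
\]
For $p_j\ge2$ define the vector $V_j\in\R^{p_j}$ by
\[
V_j=\sqrt{\frac2{p_j(p_j-1)}}\times\begin{cases}
(1-p_j,1,\dots,1)&\text{if $p_j=2$ or }(\cJ W-Z)_{j3}>0,\\
(-1,\dots,-1,p_j-1)&\text{otherwise.}
\end{cases}
\]
We write $\mathbf 1$ for a vector of ones. The next theorem is our main result.

\begin{theorem}\label{main}
Under \eqref{sampling}, the following hold for every $d\ge p$.
\begin{itemize}
\item[(A)] $\max\widehat\mu=O_P(\rho_n)$, and $(\widehat\sigma,\widehat H)$ satisfies the conclusions stated for $(\widetilde\sigma,\widetilde H)$ in Theorem \ref{known}.
\item[(B)] Jointly in $j$,
\[
\sqrt T\sum_{i=1}^{p_j}\big(\widehat\lambda^{[j]}_i-\lambda_j^0\big)\overset{w}{\to}W_{j1},\qquad
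T^{1/4}\big(\widehat\lambda^{[j]}-\lambda_j^0\mathbf 1\big)\overset{w}{\to}\sqrt{W_{j2}}\,V_j\quad\text{if }p_j\ge2 .
\]
With probability tending to one, at least $p_j-1$ coordinates of $\widehat\lambda^{[j]}$ are exactly equal. The limit does not depend on $d$. If all the roots are simple, then $W\sim N_p(0,\cI^{-1})$.
\item[(C)] For arbitrary moving roots, (A) remains true and
\[
|\widehat\lambda^{[j]}-\lambda^{*[j]}|=O_P\big(T^{-1/(2p_j)}\big),\qquad j=1,\dots,q.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{select}
Let the true roots be fixed. Discard the coordinates of $\widehat\lambda$ below $T^{-1/5}$, and group consecutive remaining ones that differ by less than $T^{-1/5}$. With probability tending to one, the groups have sizes $p_1,\dots,p_q$. Minimizing $U_n$ again with these multiplicities gives an estimator with the limit law of Theorem \ref{known}.
\end{corollary}

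\subsection{Lower bounds}

\begin{theorem}\label{lower}
Assume \eqref{sampling}, and let $\sigma^0$ and $H^0$ be known.
\begin{itemize}
\item[(A)] Let the multiplicities be known, and let $\ell\ge0$ be a bounded continuous loss with convex symmetric sublevel sets. Then, with the infimum taken over all estimators,
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\inf_{\check\lambda}\sup_{|\lambda-\lambda^0|\le A/\sqrt T}\E_\lambda\,\ell\big(\sqrt T(\check\lambda-\lambda)\big)\ge\E\,\ell\big(N_q(0,\cI^{-1})\big).
\]
\item[(B)] For each $j$ there are $c>0$ and two sequences of moving roots whose $j$th blocks differ by at least $cT^{-1/(2p_j)}$, while the total variation distance between the laws of the sample is at most $1/2$ for large $n$.
\item[(C)] There is $c>0$ such that, for large $n$, adding a root $m_n\le c\rho_n$ to the true process changes the law of the sample by at most $1/2$ in total variation. The bound $\max\widehat\mu=O_P(\rho_n)$ also holds under these alternatives.
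\end{itemize}
\end{theorem}

By the last sentence of Theorem \ref{known}, $\widetilde\lambda$ attains the bound (A). By (B), no estimator improves the rate in Theorem \ref{main}(C). By (C), no estimator of an additional root has error $o_P(\rho_n)$ uniformly over $[0,c\rho_n]$.

\section{Remarks}
\begin{enumerate}
\item Aliasing adds to $f_\theta$ a term of order $\Delta^{1+2H}$, and $z$ is roughly the number of Fourier frequencies at which this term dominates. When $z$ is bounded, superfluous roots vanish at rate $1/T$. This is the case if $p\le2$ and $T^4/n\to0$.
\item Inverting the Cauchy matrix $\cI$ gives
\[
(\cI^{-1})_{jj}=\frac{2\lambda_j^0}{p_j^2}\prod_{i\ne j}\Big(\frac{\lambda_j^0+\lambda_i^0}{\lambda_j^0-\lambda_i^0}\Big)^2,
\]
which does not depend on $H^0$. For $q=1$ and $p\ge2$, $W_{12}$ is the positive part of a $N(0,8(\lambda_1^0)^3)$ variable.
\item The simulations of \cite{K20} reject normality for the roots $(0.3,0.8)$ with $T\le100$. At $T=100$, even the efficient asymptotic standard deviation of $\widetilde\lambda_2-\widetilde\lambda_1$ is $0.44$, against a true gap of $0.5$. This suggests that those roots are too close for a normal approximation at that horizon.
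\item The contrast is unchanged if a linear trend is added to $X$. The $k$th sum in \eqref{U} differs from an ordinary Fourier transform in $O(n/k)$ terms, so all the $I_k$ can be computed in $O(n\log n)$ operations.
\item Our results concern the contrast \eqref{U}. We do not determine the limit law of the original estimator of \cite{K20}, and we do not treat a fixed step $\Delta$. Corollary \ref{select} is a pointwise statement, and by Theorem \ref{lower}(B) its rate cannot hold uniformly near a multiple root.
\end{enumerate}

\section{Conclusions}

The roots of a discretely observed FOU$(p)$ process can be estimated efficiently for every $H$, with no relation between $T$ and $n$ beyond \eqref{sampling}. Fitting too large an order does not change their limit law. Not knowing the multiplicities lowers the pointwise rate to $T^{-1/4}$ at a root of multiplicity $m\ge2$, and the local minimax rate to $T^{-1/(2m)}$.

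\section{Proofs}

In all the lemmas the roots may move. The true parameter, completed with $d-p$ zero roots, is $\theta^*$, and a star marks quantities evaluated at $\theta^*$. We take $n$ large. The positive constants $c,C$ do not depend on $n,\theta,x$ or on the numbers $m,\eta,\varepsilon,A$ below, while $C_A$ may depend on $A$.

Put $D=x\,d/dx$ and $\xi_k=I_k/F^*(x_k)-1$. For a function $v$ of the frequency, write $|v|_1=|v|+|Dv|$ and
\[
\|v\|^2=\sum_{k=1}^Nv(x_k)^2,\qquad [v]=\sum_{k=1}^N\frac{|v(x_k)|}{\sqrt k},\qquad \Xi(v)=\sum_{k=1}^Nv(x_k)\xi_k .
\]
In $\|v\|_J$ the sum is restricted to $x_k\in J$.

For $0<x\le\pi/\Delta$ let $x^{(r)}=x+2\pi r/\Delta$ and $w_r(x)=f_\theta(x^{(r)})/F_\theta(x)$. We have $|x^{(r)}|\ge x$, and $\Delta|x^{(r)}|\asymp|r|$ for $r\ne0$. Also $|y(\log f_\theta)'(y)|\le C$ and $R_\lambda(y)=1+O(y^{-2})$. Therefore
\begin{equation}\label{weights}
|D\log F_\theta|\le C,\qquad |Dw_r|\le Cw_r,\qquad w_r\le C|r|^{-1-2h_1}\ \ (r\ne0),
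\end{equation}
\begin{equation}\label{floor}
F^*(x)\asymp f^*(x)+\Delta^{1+2H^0}.
\end{equation}

The first lemma is a Bartlett decomposition. Its bias estimate is of the type found in \cite{Robinson}.

\begin{lemma}\label{Lper}
There are independent standard exponential variables $E_1,\dots,E_N$ such that
\[
\E\Big|\sum_{k\le K}(\xi_k+1-E_k)\Big|\le C\log^2(2K),\qquad 1\le K\le N.
\]
\end{lemma}

\begin{proof}
The spectral density of $Y$ is $S(\omega)=\Delta^{-1}(2\sin(\omega/2))^4F^*(\omega/\Delta)$. It is even, periodic and continuous. On $(0,\pi]$, \eqref{weights} and \eqref{floor} give
\[
|S'(\omega)|\le CS(\omega)/\omega\asymp\Delta^{-1}\omega^3\big(f^*(\omega/\Delta)+\Delta^{1+2H^0}\big).
\]
The last function increases on $(0,\infty)$, and replacing $\omega$ by $t\omega$ with $t\ge1$ multiplies it by at most $t^{2p+3}$. Thus $\varrho_k(y)=S(\omega_k+y)/S(\omega_k)$ satisfies
\begin{equation}\label{ratio}
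|\varrho_k(y)-1|\le C\frac{|y|}{\omega_k}\Big(1+\frac{|y|}{\omega_k}\Big)^{2p+3}.
\end{equation}
For $j\ge1$, the $j$th differences of the sequence $a_k(t)$ have $\ell^1$ norm at most $\|a_k^{(j)}\|_{L^1}\le C_j\omega_k^{j-1}$. Summation by parts shows that $\widehat a_k(y)=\sum_ta_k(t)e^{\ii ty}$ satisfies
\begin{equation}\label{kernel}
|\widehat a_k(y)|\le C\min(n,|y|^{-1})\big(1+|y|/\omega_k\big)^{-2p-4},\qquad|y|\le\pi.
\end{equation}

Write $Y_t=\int_{-\pi}^\pi e^{\ii t\omega}\sqrt{S(\omega)}\,\mathcal W(d\omega)$. The variables $Y_t^0=(2\pi)^{-1/2}\int_{-\pi}^\pi e^{\ii t\omega}\mathcal W(d\omega)$ are independent $N(0,1)$. Put
\[
\varphi_k=\frac{\sum_ta_k(t)Y_te^{-\ii t\omega_k}}{\sqrt{2\pi nS(\omega_k)}},\qquad
\varphi_k^0=\frac1{\sqrt n}\sum_{t=1}^nY_t^0e^{-\ii t\omega_k},\qquad E_k=|\varphi_k^0|^2 .
\]
Then $|\varphi_k|^2=1+\xi_k$, and the $\varphi_k^0$ are independent standard complex normal variables. We have $a_k(t)\ne1$ for at most $Cn/k$ values of $t\in\{1,\dots,n\}$. Using Parseval's identity, $|\sqrt\varrho-1|\le|\varrho-1|$, \eqref{ratio} and \eqref{kernel}, we get
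\begin{align*}
\E|\varphi_k-\varphi_k^0|^2&\le\frac Ck+\frac Cn\int_{-\pi}^\pi|\widehat a_k|^2|\varrho_k-1|^2\le\frac Ck,\\
\big|\E|\varphi_k|^2-1\big|&\le\frac Ck+\frac Cn\int_{-\pi}^\pi|\widehat a_k|^2|\varrho_k-1|\le\frac{C\log(2k)}k .
\end{align*}
So the sum in the statement has mean $O(\log^2(2K))$. It equals
\[
\sum_{k\le K}|\varphi_k-\varphi_k^0|^2+2\,\mathrm{Re}\sum_{k\le K}\overline{\varphi_k^0}(\varphi_k-\varphi_k^0).
\]
The first term has $L^1$ norm $O(\log(2K))$. Up to a constant, the second has the form $\sum_iA_iB_i$ with real centred jointly Gaussian variables, where the $A_i$ are orthonormal and $\sum\E B_i^2\le C\log(2K)$. By Isserlis' formula and Bessel's inequality, its variance is
\[
\sum_i\E B_i^2+\sum_{i,j}\E(A_iB_j)\E(A_jB_i)\le2\sum_i\E B_i^2 .
\]
The lemma follows.
\end{proof}

Call a positive function $e$ on $[x_1,\pi/\Delta]$ an \emph{envelope} if $e(x)\le Ce(y)$ whenever $1/2\le x/y\le2$.

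\begin{lemma}\label{Lmax}
Let $e$ be an envelope.
\begin{itemize}
\item[(i)] For a family of functions with $|Dv|\le e$ and $|v(x_N)|\le e(x_N)$, we have $\E\sup_v|\Xi(v)|\le C[e]$.
\item[(ii)] For a single function with $|v|_1\le e$, we have $\E|\Xi(v)|\le C\|e\|$ and
\[
\E\Big|\Xi(v)-\sum_kv(x_k)(E_k-1)\Big|\le C\sum_ke(x_k)\frac{\log^2(2k)}k .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Sum by parts, using $|v(x_{k+1})-v(x_k)|\le Ce(x_k)/k$. The boundary term is absorbed by the terms with $N/2\le k\le N$. For (i), Lemma \ref{Lper} gives $\E|\sum_{k\le K}\xi_k|\le C\sqrt K$. The display in (ii) follows from Lemma \ref{Lper} in the same way. It implies the other bound in (ii) by the Cauchy--Schwarz inequality.
\end{proof}

We now change coordinates. Replace $(\sigma,H)$ by $\tau=(\kappa,H)$, where $e^\kappa=\sigma^2c_H\Delta^{1+2H}$. For $\lambda=(\mu,\lambda^{[1]},\dots,\lambda^{[q]})$ near the true vector, put
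\[
y_{ji}=\lambda_i^{[j]}-\lambda_j^0,\qquad s_{jl}=\frac1l\sum_{i=1}^{p_j}y_{ji}^l\qquad(1\le l\le p_j).
\]
By Newton's identities, the coefficient of $\zeta^{p_j-l}$ in $\prod_i(\zeta+y_{ji})$ is a polynomial in $s$, equal to $(-1)^{l-1}s_{jl}+O(|s|^2)$. Hence $P_s(x)=\prod_{j,i}|\lambda_j^0+\ii x+y_{ji}|^2$ extends polynomially to all $s\in\R^p$. It is even and monic of degree $2p$ in $x$, and $P_s(x)\asymp(1+x^2)^p$ for small $s$. In these coordinates
\[
f_\theta(x)=e^\kappa|\Delta x|^{-1-2H}R_\mu(x)\,x^{2p}/P_s(x).
\]
For small $\eta$, this formula defines $F_\theta$ and $U_n$ on
\[
\cV=\{(\tau,s,\mu):\ |\tau-\tau^*|\le\eta,\ |s|\le\eta,\ \mu\in[0,\eta]^{d-p}\},
\]
including the values of $s$ that correspond to non-real roots. The bounds \eqref{weights} remain valid on $\cV$.

The vector $g=\partial_s\log P_s|_{s=0}$ has coordinates $g_{jl}(x)=2(-1)^{l-1}\mathrm{Re}\,(\lambda_j^0+\ii x)^{-l}$. These are the Fourier transforms of the linearly independent functions $(-|t|)^{l-1}e^{-\lambda_j^0|t|}/(l-1)!$. By Plancherel's theorem,
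\begin{equation}\label{gram}
\frac1{4\pi}\int_\R gg^\top dx=\cJ ,
\end{equation}
and this matrix is positive definite. Being rational, the $g_{jl}$ are also linearly independent on $[1,2]$.

Let $\vartheta=(\sqrt n(\tau-\tau^*),\sqrt T(s-s^*))$, and let $\nabla$ be the gradient in $\vartheta$. Define the envelope
\[
\cE(x)=\frac1{\sqrt n}\log\frac{4\pi}{\Delta x}+\frac1{\sqrt T(1+x^2)} .
\]
Its maximum $\varepsilon_n=\cE(x_1)$ tends to zero. Since $4\pi/(\Delta x_k)=2n/k$, direct summation gives, for fixed $\varepsilon>0$,
\begin{equation}\label{env}
\|\cE\|+[\cE]\le C,\qquad \|\cE1_{(0,\varepsilon]}\|+[\cE1_{(0,\varepsilon]}]\le C\sqrt\varepsilon+o(1).
\end{equation}
The first term of $\cE$ contributes only $O(\sqrt\Delta\log(1/\Delta))$ to the second bound.

\begin{lemma}\label{Lder}
(i) On $[x_1,\pi/\Delta]$, uniformly over $\Theta$ or $\cV$ according to the coordinates involved,
\[
|\partial_\tau\log F|_1\le C\log\frac{4\pi}{\Delta x},\qquad|\partial_{\lambda_i^2}\log F|_1\le\frac C{x^2},\qquad|\partial_s\log F|_1\le\frac C{1+x^2},
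\]
\[
|\nabla^2\log F|_1\le C\varepsilon_n\cE,\qquad|\partial_{\mu_i^2}\nabla\log F|_1\le Cx^{-2}\cE .
\]
(ii) There is $\bar\omega\in(0,1/2)$ with the following property. Let $J_1=\Delta^{-1}([\bar\omega,2\bar\omega]\cup[1,3])$. For $\theta$ in $\Theta$ or $\cV$, let $u_1=\log F_{\theta'}-\log F_\theta$, where $\theta'$ is $\theta$ with $\tau$ replaced by $\tau^*$. Then
\[
\|\tanh u_1\|_{J_1}\ge c\sqrt n\min(1,|\tau-\tau^*|).
\]
\end{lemma}

\begin{proof}
(i) Let $\ell_r(x)=\log f_\theta(x^{(r)})$. For derivatives $\partial,\partial'$ in the parameters,
\[
\partial\log F=\sum_rw_r\partial\ell_r,\qquad
\partial\partial'\log F=\sum_rw_r(\partial\partial'\ell_r+\partial\ell_r\,\partial'\ell_r)-\partial\log F\,\partial'\log F .
\]
None of these expressions depends on $\kappa$. We have
\[
|\partial_\tau\ell_r|_1\le C\log(2+|r|)\log\frac{4\pi}{\Delta x},\qquad|\partial_{\lambda_i^2}\ell_r|_1\le\frac C{x^2},\qquad|\partial_s\ell_r|_1+|\partial_s^2\ell_r|_1\le\frac C{1+x^2}.
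\]
The middle bound applies also to $\mu_i$. The last holds because the derivatives of $P_s$ in $s$ have degree at most $2p-2$ in $x$. The other second derivatives of $\ell_r$ that occur are zero. Now apply \eqref{weights}.

(ii) We have $\partial_H\log F(\omega/\Delta)=\gamma_H(\omega)+O(\Delta^2)$ on compact subsets of $(0,\pi]$. Uniformly in $H\in[h_1,h_2]$, $\gamma_H$ is negative on $[1,3]$ and tends to $+\infty$ at $0$. So we can choose $\bar\omega$ such that $u_1=\kappa^*-\kappa+(H^0-H)\bar\gamma$, with $\bar\gamma$ bounded on $J_1$, at least $1$ on its first interval and at most $0$ on its second. If $x$ and $x'$ lie in different intervals, then $|u_1(x)|+|u_1(x')|\ge c|\tau-\tau^*|$. There are at least $cn$ disjoint such pairs of Fourier frequencies.
\end{proof}

For $\theta\in\cV$ we decompose $u=\log F^*-\log F_\theta$ as $u_1+u_2+u_3$, where
\[
u_2=\log F_{\tau^*,s^*,\mu}-\log F_{\tau^*,s,\mu},\qquad u_3=\log F^*-\log F_{\tau^*,s^*,\mu}\ge0 .
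\]
The next lemma controls $u_3$, the effect of the superfluous roots. For $0\le m\le1$ put
\[
G_m(x)=\sum_rw_r^*(x)\frac{m^2}{(x^{(r)})^2+m^2},\qquad\nu(m)=\|G_m\|,\qquad t_m(x)=\min(1,m^2/x^2).
\]
Adding one root $m$ to the true process multiplies $F^*$ by $1-G_m$. The function $\nu$ is continuous and increasing.

\begin{lemma}\label{Llow}
Let $0<m\le1$.
\begin{itemize}
\item[(i)] $G_m\le t_m$ and $|DG_m|\le CG_m$, so $G_m$ is an envelope. Moreover $\nu(m)\ge c\sqrt Tm^2$ and $[t_mG_m]\le C\nu(m)$.
\item[(ii)] For fixed $0<\eta\le\varepsilon\le1$, large $n$ and all $m\le\eta$, we have $\|G_m\|_{(\varepsilon,\infty)}\le C(\eta/\varepsilon)^{3/2}\nu(m)$.
\item[(iii)] If $m\ge\rho_n$, then $\nu(m)^2\ge cm/\rho_n$. If $m\le\rho_n$, then $T\int_{1/T}^{\pi/\Delta}G_m^2\le Cm/\rho_n$.
\item[(iv)] Let $\max\mu\le m$ and $\alpha=\sum_i\mu_i^2/m^2\le d$. Then
\[
\min(1,u_3)+|Du_3|\le CG_m,\qquad|D(u_3-\alpha G_m)|\le Ct_mG_m,
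\]
and $|u_3-\alpha G_m|\le Ct_mG_m$ for $x\ge m$. If $\max\mu=m$, then $u_3\ge G_m$. If $\nu(m)\le A$, then $u_3\le C_AG_m$ on $[x_1,\pi/\Delta]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta_+=\max(\beta,0)$. We have $f^*\asymp x^\beta$ on $(0,1]$ and $f^*\asymp x^{-1-2H^0}$ on $[1,\infty)$. By \eqref{floor}, on $[1/T,\pi/\Delta]$,
\begin{equation}\label{w0}
w_0^*(x)\asymp\min(1,Tx/z)^{\beta_+},\qquad\tfrac12w_0^*t_m\le G_m\le w_0^*t_m+m^2\Delta^2 .
\end{equation}

(i) The first two bounds follow from $|x^{(r)}|\ge x$ and \eqref{weights}. The frequencies in $[1,2]$ give the third. If $m\ge x_1$, the frequencies in $[m,3m]$ give
\begin{equation}\label{nulow}
\nu(m)\ge c\sqrt{Tm}\,w_0^*(m).
\end{equation}
So the terms of $[t_mG_m]$ with $x_k\le m$ add up to at most $C\sqrt{Tm}\,(w_0^*(m)+m^2\Delta^2)\le C\nu(m)$. For the other terms use the Cauchy--Schwarz inequality and $\sum_{x_k>m}t_m(x_k)^2/k\le C$.

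(ii) The square of the left side is at most $CTm^4\varepsilon^{-3}$. Since $z/T\to0$, the frequencies in $[\eta,2\eta]$ give $\nu(m)^2\ge cTm^4\eta^{-3}$ for large $n$.

(iii) Put
\[
\Psi(M)=\int_0^\infty\min(1,y/z)^{2\beta_+}\min(1,M/y)^4dy .
\]
By \eqref{w0} and comparison of a sum with an integral, $\nu(m)^2\ge c\Psi(Tm)$ for $1/T\le m\le1$. The range $y\ge T$ gives $\Psi(Tm)\ge Tm^4/3$, so \eqref{w0} also gives $T\int_{1/T}^{\pi/\Delta}G_m^2\le C\Psi(Tm)$ for all $m\le1$. The substitution $y=My'$ shows that $\Psi(M)/M$ is nondecreasing. It therefore suffices to check that $\Psi(T\rho_n)\asymp1$.

This is clear if $\beta\le0$. If $\beta>0$ and $1\le M\le z$, then
\[
\Psi(M)=\frac{M^{2\beta+1}}{(2\beta+1)z^{2\beta}}+\frac{M^4}{z^{2\beta}}\int_M^zy^{2\beta-4}dy+\frac{M^4}{3z^3}.
\]
This is of order $M^{2\beta+1}z^{-2\beta}$ if $\beta<3/2$, of order $M^4z^{-3}(1+\log(z/M))$ if $\beta=3/2$, and of order $M^4z^{-3}$ if $\beta>3/2$. In each case $M=T\rho_n$ lies in $[1,z]$ and makes it of order one.

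(iv) We have $u_3=-\log Q$, where $Q=\sum_rw_r^*R_\mu(x^{(r)})$. Since
\[
1-R_\mu(y)+|yR_\mu'(y)|\le\frac{Cm^2}{y^2+m^2},
\]
\eqref{weights} gives $|1-Q|_1\le CG_m$. This proves the first bound where $Q\ge1/2$. Elsewhere $G_m\ge c$, and $|Du_3|\le C$ by \eqref{weights}. For $x<m$ the second bound follows from the first.

For $|y|\ge m$, Taylor's formula shows that $1-R_\mu(y)-\alpha m^2/(y^2+m^2)$ and $y$ times its derivative are $O(m^4/y^4)$. Hence $|1-Q-\alpha G_m|_1\le Ct_mG_m$ for $x\ge m$. In that range $Q\ge2^{-d}$, so $|u_3-(1-Q)|_1\le CG_m^2\le Ct_mG_m$. This proves both bounds on $u_3-\alpha G_m$.

If $\max\mu=m$, then $u_3\ge1-Q\ge G_m$.

For the last claim it suffices to bound $Q(x)$ from below when $x_1\le x<m$. If $w_0^*(x)\le1/2$, the terms with $r\ne0$ give $Q\ge2^{-d-1}$. Otherwise $w_0^*(m)\ge c$ by \eqref{w0}, and \eqref{nulow} gives $Tm\le CA^2$. Then $m/x\le CA^2$ and $Q(x)\ge R_\mu(x)\ge1/C_A$.
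\end{proof}

\begin{lemma}\label{Lrate}
Let $\check\theta\in\Theta$ be an estimator with sorted roots such that $U_n(\check\theta)\le U_n(\theta^*)$. Then $\check\lambda-\lambda^*\to0$ in probability, and
\[
|\check\vartheta|+\nu(\max\check\mu)=O_P(1).
\]
\end{lemma}

\begin{proof}
With $u=\log F^*-\log F_\theta$,
\begin{equation}\label{diff}
U_n(\theta)-U_n(\theta^*)=\sum_k\big\{(e^{u(x_k)}-1)(1+\xi_k)-u(x_k)\big\}.
\end{equation}
Choose $c_0>0$ such that $e^u-1\ge\Phi(u):=u+c_0\tanh^2u$ for all real $u$. Since $1+\xi_k\ge0$,
\begin{equation}\label{basic}
c_0\|\tanh u\|^2\le|\Xi(\Phi(u))|\qquad\text{at }\theta=\check\theta .
\end{equation}
We will often use $|\tanh(a+b)|\ge|\tanh a|-|b|$. Put $\delta_1=\sqrt n|\tau-\tau^*|$.

\emph{Step 1: consistency.} On $\Theta$ write $u=u_1+u_0$, so that $u_0$ accounts for the change of $\lambda$ at $\tau^*$. By \eqref{weights} and Lemma \ref{Lder}(i),
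\[
|u_1|_1\le C\delta_1\cE,\qquad|u_0|\le Cx^{-2},\qquad|Du_0|\le C(1+x^2)^{-1}.
\]
Apply Lemma \ref{Lmax}(i) to the functions $\Phi(u)/(\delta_1+\sqrt T)$, with envelope $C\cE$. By \eqref{basic}, at $\check\theta$,
\begin{equation}\label{crude}
\|\tanh u\|^2\le O_P(1)(\delta_1+\sqrt T).
\end{equation}
Since $\|u_0\|_{J_1}^2\le Cn\Delta^4=CT\Delta^3$, Lemma \ref{Lder}(ii) yields
\[
\min(\delta_1^2,n)\le O_P(1)(\delta_1+\sqrt T)+CT\Delta^3 .
\]
On $\Theta$ we have $\delta_1\le C\sqrt n\log n$, so the right side is $o_P(n)$. The minimum therefore equals $\delta_1^2$ with probability tending to one, and then $\delta_1=o_P(\sqrt T)$. This means that $|\check\tau-\tau^*|=o_P(\sqrt\Delta)$, so $u_1=o_P(1)$ uniformly on $[1,2]$.

On $[1,2]$ we also have $u_0=\log(R^0/R_\lambda)+o(1)$ uniformly, where $R^0=\lim R_{\lambda^*}$. Dividing \eqref{crude} by $T$ and replacing a Riemann sum by its integral, we obtain
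\[
\int_1^2\tanh^2\log(R^0/R_{\check\lambda})\,dx\overset P\to0 .
\]
The integral is a continuous function of $\check\lambda\in[0,L]^d$, and the only sorted vector at which it vanishes is $\lim\lambda^*$. This proves consistency. In particular $P(\check\theta\in\cV)\to1$ for each $\eta$.

\emph{Step 2: the left side of \eqref{basic}.} On $\cV$ put $\delta_2=\sqrt T|s-s^*|$, $\delta_3=\nu(\max\mu)$ and $\delta=\delta_1+\delta_2+\delta_3$. Let $J_2=[1,2]$ and $J_3=(0,\sqrt\eta]$. For small $\eta$ we claim that
\[
\|\tanh u_i\|_{J_i}\ge c\delta_i,\qquad\|u_i\|_{J_j}\le(C\eta^{1/4}+o(1))\delta_i\quad(j\ne i).
\]
For $i=1$ this follows from Lemma \ref{Lder} and the sentence after \eqref{env}.

For $i=2$, the bound $|u_2|\le C|s-s^*|/(1+x^2)$ gives the upper estimates. On $J_2$ we have $u_2=g^\top(s-s^*)+O((\eta+\Delta)|s-s^*|)$, and the linear independence of the $g_{jl}$ gives the lower one.

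For $i=3$, let $m=\max\mu$. By Lemma \ref{Llow}(iv), $\tanh u_3\ge G_m/2$ everywhere and $u_3\le CG_m$ outside $J_3$. Now apply Lemma \ref{Llow}(ii) with $\varepsilon=\sqrt\eta$.

Adding the resulting lower bounds for $\|\tanh u\|_{J_i}$ and fixing $\eta$ small enough, we get
\begin{equation}\label{coercive}
\|\tanh u\|\ge c\delta\quad\text{on }\cV .
\end{equation}

\emph{Step 3: the right side of \eqref{basic}.} Let $A\ge1$, and let $m$ be the largest number in $(0,\eta]$ with $\nu(m)\le A$. If $\theta\in\cV$ and $\delta\le A$, then $\max\mu\le m$ and $|u_1+u_2|_1\le CA\cE$. By Lemma \ref{Llow}(iv) and $G_m\le1$,
\[
|\tanh^2u|_1\le C\min(1,A\cE+G_m)(A\cE+G_m)\le C(A\cE+G_m^2).
\]
Hence the functions $\Phi(u)-\alpha G_m$ satisfy the hypotheses of Lemma \ref{Lmax}(i) with $e=C(A\cE+t_mG_m)$. We have $[e]\le CA$ by \eqref{env} and Lemma \ref{Llow}(i). Also $\E|\Xi(G_m)|\le CA$ by Lemma \ref{Lmax}(ii). Therefore
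\[
\E\sup_{\theta\in\cV,\ \delta\le A}|\Xi(\Phi(u))|\le CA .
\]
By \eqref{basic}, \eqref{coercive} and Markov's inequality, $P(\check\theta\in\cV,\ 2^j<\delta(\check\theta)\le2^{j+1})\le C2^{-j}$ for all $j\ge0$. Summing over large $j$ completes the proof.
\end{proof}

The next lemma shows that the superfluous roots do not affect the other estimating equations to first order.

\begin{lemma}\label{Lgrad}
Let $\mathcal M=\mathrm{diag}(\mathcal H,\cJ)$. There are random vectors $Z_n=(Z_n',Z_n'')\overset w\to N_{2+p}(0,\mathcal M)$ such that, for every $A>0$,
\[
\sup_{|\vartheta|\le A,\ \nu(\max\mu)\le A}|\nabla U_n-\mathcal M\vartheta+Z_n|\overset P\to0 .
\]
\end{lemma}

\begin{proof}
Define $m$ by $\nu(m)=A$. By Lemma \ref{Llow}(i), $m$ exists for large $n$ and tends to zero. Put $b=\nabla u=-\nabla\log F_\theta$, $Z_n=-\Xi(b^*)$ and $\cE'=(\varepsilon_n+t_m)\cE$. On the set considered, Lemmas \ref{Lder}(i) and \ref{Llow}(iv) give
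\[
|b|_1\le C\cE,\qquad|b-b^*|_1\le C_A\cE',\qquad|u|_1\le C_A(\cE+G_m)\le C_A(\varepsilon_n+t_m).
\]
It follows that
\[
|be^u-b^*|_1\le C_A\cE',\qquad|e^u-1-\vartheta^\top b^*|\le C_A(\cE'+G_m).
\]
Differentiating \eqref{diff}, with sums taken over the $x_k$, we obtain
\begin{align*}
\nabla U_n&=\Xi(be^u)+\sum b(e^u-1)\\
&=-Z_n+\Xi(be^u-b^*)+\Big(\sum b^*b^{*\top}\Big)\vartheta+O_A\Big(\sum\cE\cE'+\sum\cE G_m\Big).
\end{align*}
Split the frequencies at a fixed $\varepsilon\le1$. Above $\varepsilon$, $\varepsilon_n+t_m\to0$ uniformly, and $\|G_m\|_{(\varepsilon,\infty)}\to0$ by Lemma \ref{Llow}(ii), in which $\eta$ can now be taken arbitrarily small. Below $\varepsilon$, use \eqref{env} and $\|G_m\|=A$. Letting $\varepsilon\to0$ shows that $[\cE']$, $\sum\cE\cE'$ and $\sum\cE G_m$ tend to zero. By Lemma \ref{Lmax}(i), $\sup|\Xi(be^u-b^*)|\to0$ in probability.

The $\tau$ part of $-\sqrt n\,b^*(\omega/\Delta)$ converges to $(1,\gamma_{H^0}(\omega))$ locally uniformly on $(0,\pi]$. The $s$ part of $\sqrt T\,b^*(x)$ converges to $g(x)$ locally uniformly on $(0,\infty)$. Both are dominated as in Lemma \ref{Lder}(i), which also shows that the off-diagonal block of $\sum b^*b^{*\top}$ is $O(\sqrt\Delta\log(1/\Delta))$. Riemann sums and \eqref{gram} give $\sum b^*b^{*\top}\to\mathcal M$.

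Since $\max|b^*|\to0$, Lindeberg's theorem gives $\sum b^*(x_k)(E_k-1)\overset w\to N(0,\mathcal M)$. By Lemma \ref{Lmax}(ii), this sum differs from $-Z_n$ in $L^1$ by at most $C\sum\cE(x_k)\log^2(2k)/k$. This tends to zero because $\varepsilon_n\to0$ and $[\cE]\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}]
Apply Lemma \ref{Lrate} with $d=p$. It gives $\widetilde\tau-\tau^*=O_P(n^{-1/2})$, and so, by the definition of $\kappa$,
\[
\log(\widetilde\sigma/\sigma^0)=(\widetilde H-H^0)\log(1/\Delta)+O_P(n^{-1/2}).
\]
As $\log(1/\Delta)\le\log n$, this proves the statement on $\widetilde\sigma$. It also shows that the minimizer is interior with probability tending to one. The matrix $\mathcal H$ is invertible because $\gamma_{H^0}$ is not constant. The first order condition in $\tau$ and Lemma \ref{Lgrad} give $\sqrt n(\widetilde\tau-\tau^*)=\mathcal H^{-1}Z_n'+o_P(1)$.

On $\Lambda$ we have $s_{jl}=p_j(\lambda_j-\lambda_j^0)^l/l$. The Jacobian $\mathsf D$ of this map at $\lambda^0$ has entries $\mathsf D_{(j,1),j}=p_j$ and zeros elsewhere, so $\mathsf D^\top\cJ\mathsf D=\cI$. Let $\widetilde h$ be $\sqrt T$ times the error of $\widetilde\lambda$. The coordinates $s_{j1}$ show that $\widetilde h=O_P(1)$, and then $\sqrt T(\widetilde s-s^*)=\mathsf D\widetilde h+o_P(1)$. The first order condition in $\lambda$ becomes $\cI\widetilde h=\mathsf D^\top Z_n''+o_P(1)$. The theorem follows from the limit law of $Z_n$.
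\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(A) and (C). Lemma \ref{Lrate} gives $\nu(\max\widehat\mu)=O_P(1)$, so $\max\widehat\mu=O_P(\rho_n)$ by Lemma \ref{Llow}(iii). The first paragraph of the previous proof applies to $(\widehat\sigma,\widehat H)$, because Lemma \ref{Lgrad} is uniform in $\mu$.

Lemma \ref{Lrate} also gives $\widehat s-s^*=O_P(T^{-1/2})$. So the monic polynomials with roots $\widehat\lambda^{[j]}$ and $\lambda^{*[j]}$ have coefficients that differ by $O_P(T^{-1/2})$. We use Ostrowski's theorem \cite[Chapter VIII]{Bhatia}: if two monic polynomials of degree $k$ have bounded roots and their coefficients differ by at most $\varepsilon$, then their roots can be paired at distances at most $C\varepsilon^{1/k}$. For real roots, the increasing pairing minimizes the largest distance. This proves (C).

(B) Here $s^*=0$. Put $\widehat h=\sqrt T\,\widehat s$ and $\psi_n(h)=\frac12h^\top\cJ h-h^\top Z_n''$, and let $W_n$ minimize $\psi_n$ over $\mathcal C$. Projection on a closed convex cone is continuous, so $(Z_n'',W_n)\overset w\to(Z,W)$.

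We first show that $\widehat h=W_n+o_P(1)$. The $\widehat y_{ji}$ are real, so for $p_j\ge2$ the bound $\widehat s_{j2}=O_P(T^{-1/2})$ gives $\widehat y_{ji}=O_P(T^{-1/4})$. Thus $\widehat h_{j2}\ge0$, and $\widehat h_{jl}=o_P(1)$ for $l\ge3$. So $\widehat h$ is within $o_P(1)$ of $\mathcal C$.

Conversely, consider the real configuration
\[
y_j=\frac{(W_n)_{j1}}{p_j\sqrt T}\mathbf 1+\frac{\sqrt{(W_n)_{j2}}}{T^{1/4}}(1,-1,0,\dots,0),
\]
where the second term is omitted if $p_j=1$. It satisfies $\sqrt Ts=W_n+o_P(1)$. Compare $\widehat\theta$ with this configuration, keeping $\widehat\tau$ and $\widehat\mu$ fixed, and integrate the expansion of Lemma \ref{Lgrad} along the segment between the two values of $s$. We get $\psi_n(\widehat h)\le\psi_n(W_n)+o_P(1)$. Since $\psi_n(h)\ge\psi_n(W_n)+c|h-W_n|^2$ on $\mathcal C$, we conclude that $\widehat h=W_n+o_P(1)$.

This gives the limits of the block sums and of the blocks with $p_j=2$. If all the roots are simple, then $\mathcal C=\R^p$ and $\cJ=\cI$, so $W=\cI^{-1}Z$.

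Now let $p_j\ge3$, and put $\widehat B=T^{-1/2}\partial_sU_n(\widehat\theta)$. By Lemma \ref{Lgrad},
\[
(\widehat h,\widehat B)\overset w\to(W,\cJ W-Z).
\]
The vector $W$ depends only on the coordinates of $Z$ with $l\le2$. Given these, $Z_{j3}$ has a nondegenerate normal law. Hence $(\cJ W-Z)_{j3}\ne0$ almost surely. Define
\[
\Pi(y)=\sum_{l=1}^{p_j}\widehat B_{jl}\,y^{l-1}.
\]
On the interval spanned by the $\widehat y_{ji}$ we have $\Pi''=2\widehat B_{j3}+o_P(1)$. So, with probability tending to one, $\Pi''$ has the strict sign of $\widehat B_{j3}$ on this interval and the block lies in $(0,L)^{p_j}$. We argue on that event.

The first order condition in $y_{ji}$ is $\Pi(\widehat y_{ji})=0$. So the block takes at most two values. Suppose that a value $y$ occurs twice, and replace two copies of it by $y\pm t$. Then $s_{jl}$ changes by $(l-1)y^{l-2}t^2+O(t^4)$ for $l\ge2$, and $U_n$ changes by $\sqrt T\,\Pi'(y)t^2+O(t^4)$. Minimality forces $\Pi'(y)\ge0$.

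If there are two values, $\Pi'$ is strictly negative at the smaller one when $\widehat B_{j3}>0$, and at the larger one when $\widehat B_{j3}<0$. That value therefore occurs only once. In all cases
\[
\widehat y_j=(\widehat s_{j1}/p_j)\mathbf 1+\widehat t\,\widehat V_j,\qquad\widehat t\ge0,
\]
where $\widehat V_j$ is defined like $V_j$, using the sign of $\widehat B_{j3}$. Since $\widehat V_j\perp\mathbf 1$ and $|\widehat V_j|^2=2$, we have $\sqrt T\,\widehat t^{\,2}=\widehat h_{j2}+o_P(1)$. The continuous mapping theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{select}]
By Theorem \ref{main}, every coordinate of the sorted vector $\widehat\lambda$ is within $O_P(T^{-1/4})$ of its limit, so the grouping is correct with probability tending to one. On that event the refitted estimator is that of Theorem \ref{known} with $\Lambda=\{0\le\lambda_1\le\dots\le\lambda_q\le L\}$.
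\end{proof}

For the lower bounds, let $\Sigma$ be the covariance matrix of the sample under $\theta^*$. For a bounded even real function $v$ put
\[
B(v)=\Sigma^{-1/2}\Big(\int_\R e^{\ii(j-k)\Delta x}v(x)f^*(x)\,dx\Big)_{j,k\le n}\Sigma^{-1/2}.
\]
Let $K(x)$ be the supremum of $|\phi(x)|^2$ over the functions $\phi(x)=\sum_{j=1}^nc_je^{\ii j\Delta x}$ with $\int_\R|\phi|^2f^*=1$. This is the reciprocal of a Christoffel function; see \cite{MNT} for its classical asymptotics with a fixed weight. We need bounds that are uniform in $\Delta$.

\begin{lemma}\label{Lchr}
We have $\|B(v)\|_{\rm op}\le\sup|v|$ and $\|B(v)\|_\HS^2\le\int_\R v^2Kf^*$. Moreover:
\begin{itemize}
\item[(i)] If $|v(x)|\le(1+x^2)^{-1}$, then $\|B(v)\|_\HS^2\le CT$. If in addition $v$ is fixed, then
\[
\limsup T^{-1}\|B(v)\|_\HS^2\le\frac1{2\pi}\int_\R v^2 .
\]
\item[(ii)] $KF^*\le CT$ on $[1/T,\pi/\Delta]$, and $K(x)F^*(x)\le CT(Tx)^{\min(\beta,0)}$ on $(0,1/T]$.
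\end{itemize}
\end{lemma}

\begin{proof}
The matrix $B(v)$ represents multiplication by $v$, compressed to the span of the $e^{\ii j\Delta x}$ in $L^2(f^*)$, in an orthonormal basis $(\phi_j)$. Since $K=\sum_j|\phi_j|^2$, the first two bounds follow from Bessel's inequality.

Let $\psi$ be real, smooth, compactly supported and equal to $1$ near $[0,1]$. Put $\mathcal K(\zeta)=(2\pi)^{-1}\int\psi(t)e^{\ii t\zeta}dt$. Fourier inversion gives $\int\mathcal K(\zeta-y)e^{\ii ty}dy=\psi(t)e^{\ii t\zeta}$ for complex $\zeta$. Differentiating $p$ times in $t\in[0,1]$ and rescaling, we obtain, for every $\phi$ as above,
\[
\zeta^p\phi(\zeta)=T\int_\R\mathcal K(T(\zeta-y))\,y^p\phi(y)\,dy .
\]
Let $\Omega(y)=y^{2p}/f^*(y)$. By the Cauchy--Schwarz inequality,
\[
|\zeta|^{2p}|\phi(\zeta)|^2\le T^2\int_\R|\mathcal K(T(\zeta-y))|^2\,\Omega(y)\,dy .
\]
By \eqref{f}, $\Omega(y)\le\Omega(x)\max(1,|y/x|)^{2p+3}$. Taking $\zeta=x$ real, we get
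\begin{equation}\label{K}
K(x)f^*(x)\le T\int_\R|\mathcal K(y)|^2\Big(1+\frac{|y|}{T|x|}\Big)^{2p+3}dy .
\end{equation}
This is at most $CT$ for $|x|\ge1/T$. Taking $|\zeta|=1/T$ and using the maximum principle, we get $K(x)\le CT/f^*(1/T)$ for $|x|\le1/T$. In particular $\int_{|x|\le1/T}Kf^*\le C$.

For fixed $x\ne0$, the integral in \eqref{K} tends to $(2\pi)^{-1}\int\psi^2$, which can be made arbitrarily close to $(2\pi)^{-1}$. Dominated convergence now gives (i).

By \eqref{floor} and Parseval's identity, $1=\int_{-\pi/\Delta}^{\pi/\Delta}|\phi|^2F^*\ge c\Delta^{2H^0}\sum|c_j|^2$. Since $|\phi|^2\le n\sum|c_j|^2$, this gives $K\le CT/\Delta^{1+2H^0}$. Together with the bounds above and \eqref{floor}, it yields $K(x)\le CT/F^*(\max(x,1/T))$ on $(0,\pi/\Delta]$. This implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
After multiplication by $\Sigma^{-1/2}$, the spectral densities $f^*$ and $(1+v)f^*$ give the laws $N_n(0,\mathrm{Id})$ and $N_n(0,\mathrm{Id}+B)$, where $B=B(v)$. Let $b_i$ be the eigenvalues of $B$. If $\|B\|_\HS\le1/2$, the likelihood ratio has second moment
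\begin{equation}\label{chi}
\prod_i(1-b_i^2)^{-1/2}\le2/\sqrt3 ,
\end{equation}
and so the total variation distance is less than $1/2$.

(A) The roots $\lambda^0+h/\sqrt T$ correspond to
\[
v=-T^{-1/2}\sum_jh_jp_jg_{j1}+O\big(T^{-1}(1+x^2)^{-1}\big).
\]
Put $B_j=-T^{-1/2}p_jB(g_{j1})$. By Lemma \ref{Lchr}, $\|B_j\|_{\rm op}\to0$, $\|B_j\|_\HS\le C$ and $\|B-\sum_jh_jB_j\|_\HS\to0$. Let $\mathsf X$ be the standardized sample. Expanding in the eigenvalues, the log-likelihood ratio is $h^\top S_n-\frac12h^\top\cI_nh+o_P(1)$, where
\[
(S_n)_j=\tfrac12(\mathsf X^\top B_j\mathsf X-\mathrm{tr}B_j),\qquad\cI_n=\mathrm{Cov}(S_n)=\big(\tfrac12\mathrm{tr}B_iB_j\big)_{i,j}.
\]
By Lemma \ref{Lchr}(i) and \eqref{gram}, for each $\varepsilon>0$ the matrix $M_n=(1+\varepsilon)\cI-\cI_n$ is eventually positive definite.

Adjoin to the sample an independent observation with law $N_q(M_nh,M_n)$. This cannot increase the minimax risk. By Lindeberg's theorem, the enlarged experiment is locally asymptotically normal with information $(1+\varepsilon)\cI$. The local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} bounds the limiting local minimax risk of such an experiment from below by $\E\,\ell(N_q(0,(1+\varepsilon)^{-1}\cI^{-1}))$. Let $\varepsilon\to0$.

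(B) Let $y=(1,\dots,p_j)$, and let $y'$ list the zeros of $\prod_{i=1}^{p_j}(\zeta-i)+\varepsilon$, with $\varepsilon>0$ fixed and so small that they are real. The sorted vectors $y$ and $y'$ differ, but their first $p_j-1$ power sums agree. Take as $j$th blocks $\lambda_j^0\mathbf 1+ty$ and $\lambda_j^0\mathbf 1+ty'$, and keep the other blocks fixed. Then $|s-s'|\le Ct^{p_j}$, and $v=P_s/P_{s'}-1$ satisfies $|v|\le Ct^{p_j}/(1+x^2)$. Lemma \ref{Lchr}(i) gives $\|B\|_\HS^2\le CTt^{2p_j}$. Choose $t$ as a small multiple of $T^{-1/(2p_j)}$ and use \eqref{chi}.

(C) Add a root $m\le\varepsilon\rho_n$, where $\varepsilon\le1$. This replaces $F^*$ by $(1-G_m)F^*$, so $B=-B(G_m)$, with $G_m$ extended as an even $2\pi/\Delta$-periodic function. Since $K$ is also even and periodic,
\[
\|B\|_\HS^2\le2\int_0^{\pi/\Delta}G_m^2KF^* .
\]
By Lemmas \ref{Llow}(iii) and \ref{Lchr}(ii), the interval $[1/T,\pi/\Delta]$ contributes at most $C\varepsilon$. Lemma \ref{Llow}(iii) and $|DG_m|\le CG_m$ also give $G_m(1/T)^2\le C\varepsilon$, and then $G_m(y/T)^2\le\min(1,C\varepsilon y^{-C})$ for $0<y\le1$. Thus $(0,1/T]$ contributes at most
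\[
C\int_0^1\min(1,C\varepsilon y^{-C})\,y^{\min(\beta,0)}dy .
\]
Since $\beta>-1$, this tends to zero with $\varepsilon$. So \eqref{chi} applies for small $\varepsilon$, which proves the bound on the total variation. By \eqref{chi} and the Cauchy--Schwarz inequality, a sequence that is bounded in probability under the true process remains so under these alternatives. Applying this to $\max\widehat\mu/\rho_n$ proves the last assertion.
\end{proof}

\end{document}
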